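# Nonlinear kernel density estimation for binned data: how fast can the bandwidth be cooled?

Claude

*Autonomous unpublished manuscript*

Blower and Kelsall smooth a histogram by alternately convolving it with a Gaussian kernel and restoring the bin masses. To reach a mass-preserving estimate of 'zero bandwidth', they lower the bandwidth during the iteration. For any histogram on the line with finitely many abutting, non-empty bins, we identify this estimate as a Dirichlet ground state and show that the iteration cannot approach it geometrically. After $k$ steps from the histogram, the $L^1$ error is at least $ck^{-1/2}(\log k)^{-2}$, however the bandwidths are chosen; $c>0$ depends only upon the histogram. The exponent is sharp, since an explicit schedule has error $O(k^{-1/2})$. The lower bound is proved by testing against a wave packet at the boundary, and the upper bound by an entropy argument based upon Onofri's inequality.

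*Keywords:* binned data; cooling schedule; kernel estimation; lower bound; Onofri inequality; overshoot

## 1. Introduction

This paper gives a limit to the speed of the density estimation scheme of Blower and Kelsall (2002). Let the nodes $0=a_0<\dots<a_m=b$ divide $A=[0,b]$ into bins $A_j=[a_{j-1},a_j]$, containing proportions $p_j=n_j/N>0$ of a sample. Write $\ell$ and $\delta$ for the least and greatest bin-widths, and $K_t$ for the centred Gaussian density with variance $t$. The binning operator and the iteration operator with bandwidth $h$ are

$$Bg=\sum_{j=1}^m \frac{p_j\,g\,\mathbb I_{A_j}}{\int_{A_j}g},\qquad T_hg=K_{h^2}*Bg. \tag{1.1}$$

Blower and Kelsall (2002, Theorem 3.1) show that $T_h$ has a fixed point $\hat f^{h}$, which is their density estimate. Their main theorem gives geometric convergence of the iterates to a fixed point, under hypotheses on $h$ and the data.

When the bin proportions are accurate, they recommend the limiting estimate as $h\to0$, a non-negative and mass-preserving alternative to histosplines. They find the iteration slow for small $h$, and advise beginning with a large bandwidth and lowering it along the way. We call this *cooling*. The resulting scheme is

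$$\hat f_k=T_{h_k}\hat f_{k-1}\quad(k\geqslant1),\qquad \hat f_0=\sum_{j=1}^m\frac{p_j}{|A_j|}\mathbb I_{A_j}. \tag{1.2}$$

Their theorems do not cover (1.2), or the existence of the limiting estimate. We ask whether some schedule $(h_k)$ retains geometric convergence and, if none does, what the best rate is.

Throughout, $c$ and $C$ are positive constants which depend only upon the $A_j$ and $p_j$, unless we say otherwise. The first result identifies the target.

**Theorem 1.1.** *There is exactly one non-negative $\phi\in W^{2,\infty}(A)$ such that, for some step function $V=\sum_jV_j\mathbb I_{A_j}$,*

$$\tfrac12\phi''+V\phi=0,\qquad \phi(0)=\phi(b)=0,\qquad \int_{A_j}\phi=p_j\quad(1\leqslant j\leqslant m). \tag{1.3}$$

*Extend $\phi$ by zero. For all sufficiently small $h$, every fixed point of $T_h$ satisfies $ch\leqslant\|\hat f^{h}-\phi\|_{1}\leqslant Ch$.*

Thus the limit obeys a Dirichlet condition, although the algorithm imposes none. Our main result is the following lower bound.

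**Theorem 1.2.** *For every $k\geqslant2$ and all $h_1,\dots,h_k>0$, the scheme* (1.2) *satisfies*

$$\|\hat f_k-\phi\|_{1}\geqslant\frac{c}{k^{1/2}(\log k)^2}. \tag{1.4}$$

The bandwidths need not decrease, and may be tuned to the data and to $k$. The bound holds for each histogram, and for each histogram the exponent $1/2$ is attained.

**Theorem 1.3.** *The scheme* (1.2) *has the following properties.*

(i) *If $h_k\to0$ and $\sum h_k^2=\infty$, then $\|\hat f_k-\phi\|_1\to0$.*

(ii) *If $h_k=2\delta k^{-1/2}$, then $\|\hat f_k-\phi\|_1\leqslant Ck^{-1/2}$.*

(iii) *If $h_k=O(k^{-\beta})$ for some $\beta>1/2$, then $\liminf_k\|\hat f_k-\phi\|_1>0$.*

In particular, reducing the bandwidth by a fixed factor at each step never leads to $\phi$. The schedule in (ii) does not involve the counts. We do not know whether the factor $(\log k)^2$ in (1.4) can be removed in general.

Cooling is also of limited help when the target bandwidth is positive.

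**Corollary 1.4.** *Let $h$ be sufficiently small and $\hat f^h$ be a fixed point of $T_h$. For every schedule, $\|\hat f_k-\hat f^{h}\|_1\geqslant h$ whenever $2\leqslant k\leqslant ch^{-2}\log^{-4}(1/h)$. Hence a bound $\|\hat f_k-\hat f^h\|_1\leqslant C_1e^{-\eta k}$ for all $k$ forces*

$$\eta\leqslant Ch^2\log^4(1/h)\log(C_1/h).$$

The obstruction has a probabilistic description. The scheme runs a Brownian motion, but looks for exits from $A$ only at the $k$ binning times, so it misses some excursions. In the linear problem of discretely killed diffusions, this effect is well understood. The error has a definite sign and is of the order of the square root of the time step; see Siegmund (1979) and Gobet and Menozzi (2004; 2010). Ritter (1990) obtains the related order $k^{-1/2}$ for approximating the maximum of Brownian motion from $k$ non-adaptive observations. We take the overshoot mechanism from this literature. In (1.2), however, the total time is free and the binning factors respond to the solution, so the overshoot might be cancelled by errors arising in other bins. The proof of Theorem 1.2 shows that such cancellation gains at most a factor $(\log k)^2$.

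On the statistical side, (1.1) is a smoothed EM algorithm in the sense of Silverman *et al.* (1990). Braun *et al.* (2005) and Fan *et al.* (2011) study related local-EM iterations and their convergence at a fixed bandwidth. We know of no earlier rate or lower bound for (1.2) with varying bandwidths.

Section 2 contains estimates for the iterates, from which we construct $\phi$ in Section 3. The lower bounds are proved in Section 4. In Section 5 we obtain entropy decay for a limiting flow, and in Section 6 we transfer it to the scheme.

## 2. Bounds on the iterates

In this section $\hat f_0$ may be any bounded probability density with positive mass in each bin. The constants do not depend upon it, so we may restart the scheme at any step. Put

$$t_k=\sum_{i\leqslant k}h_i^2,\qquad q_k=B\hat f_k,\qquad \alpha_{kj}=\int_{A_j}\hat f_k,\qquad w_{kj}=p_j/\alpha_{kj}.$$

We call the $t_k$ *binning times*. Let $u(t)=K_{t-t_k}*q_k$ for $t_k\leqslant t<t_{k+1}$. Each $u(t)$ is a probability density on $\mathbb R$, and $u(t_k-)=\hat f_k$. We also write

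$$W_j(r,t)=\prod_{r<t_k\leqslant t}w_{kj},\qquad \Omega(r,t)=\sum_{r<t_k\leqslant t}\max_j|w_{kj}-1|.$$

Then

$$\prod_jW_j(r,t)^{p_j}\geqslant1,\qquad u(t)\leqslant e^{\Omega(t_i,t)}K_{t-t_i}*q_i\quad(t\geqslant t_i), \tag{2.1}$$

where the first inequality follows from $\prod_j(\alpha_{kj}/p_j)^{p_j}\leqslant\sum_j\alpha_{kj}\leqslant1$.

For fixed $t$, the function $Z(r)=W_j(r,t)u(r)$, $r\leqslant t$, has no jumps in time on $A_j$, and solves the heat equation there. Let $J=[x_0,x_1]\subset A_j$, and let $\psi(r,x)$ be smooth and vanish at $x_0$ and $x_1$. Green's formula gives

$$\frac{d}{dr}\int_J\psi Z=\int_J(\partial_r\psi+\tfrac12\psi'')Z+\tfrac12(\psi'Z)(r,x_0)-\tfrac12(\psi'Z)(r,x_1). \tag{2.2}$$

**Lemma 2.1.** *Let $\rho=|J|$ and $\psi_J(x)=\sin\{\pi(x-x_0)/\rho\}$. For $0\leqslant\sigma\leqslant\min(\rho^2,t)$,*

$$\int_J\psi_JZ(t-\sigma)\leqslant C\int_J\psi_Ju(t),\qquad \int_{t-\sigma}^t\int_JZ\leqslant C\rho^2\int_J\psi_Ju(t),$$

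*where $C$ is an absolute constant.*

**Proof.** With $\psi=\psi_J$ the boundary terms in (2.2) are non-negative. Hence $e^{\pi^2r/(2\rho^2)}\int_J\psi_JZ(r)$ is non-decreasing, which gives the first bound.

Now take $\psi=\rho^2\psi_J/\pi-(x-x_0)(x_1-x)$. Its derivative vanishes at both endpoints, and $|\psi|\leqslant C\rho^2\psi_J$. Formula (2.2) becomes

$$\frac d{dr}\int_J\psi Z=\int_JZ-\frac\pi2\int_J\psi_JZ.$$

Integrate this and use the first bound. □

Let $d(x)$ be the distance from $x$ to the nearest node. The binning factors are close to one whenever little mass lies near the nodes.

**Lemma 2.2.** *Let $\mu_0=(96\sum_jp_j^{-1})^{-1}$, $\sigma>0$ and $\mu=\int q_i\,e^{-d/\sqrt\sigma}$. If $\mu\leqslant\mu_0$, then $\Omega(t_i,t_i+\sigma)\leqslant\mu/(2\mu_0)$.*

**Proof.** Put $\Gamma=e^{-d/\sqrt\sigma}$. As $d$ is 1-Lipschitz, $K_r*\Gamma\leqslant3\Gamma$ for $r\leqslant\sigma$. Further, $K_r*\mathbb I_{A_j}(y)$ is a difference of two normal distribution functions, each monotone in $r$. The standard normal tail beyond $x\geqslant0$ is at most $e^{-x}$, so

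$$\int_0^\sigma|\partial_rK_r*\mathbb I_{A_j}(y)|\,dr\leqslant2\Gamma(y).$$

Suppose inductively that $t_n\leqslant t_i+\sigma$ and $\Omega(t_i,t_{n-1})\leqslant1/2$. We have

$$u(t)=K_{t-t_i}*q_i+\sum_{t_i<t_k\leqslant t}K_{t-t_k}*(q_k-\hat f_k),$$

and $\alpha_{kj}-p_j$ is the increment of $\int_{A_j}u$ over $(t_{k-1},t_k)$. Therefore

$$\sum_{i<k\leqslant n}|\alpha_{kj}-p_j|\leqslant2\mu+2\sum_{i<k<n}\int_{\mathbb R}|q_k-\hat f_k|\,\Gamma. \tag{2.3}$$

By (2.1), $\int\hat f_k\Gamma\leqslant6\mu$, so the set $A$ contributes at most $3\mu$ to the last sum. Its complement contributes at most $\sum_k\int_{A^c}\hat f_k$. The $k$th term here is at most twice the probability that Brownian motion, started with law $q_i$ at time $t_i$, is first seen outside $A$ at the binning time $t_k$. These events are disjoint, and by the reflection principle their total probability is at most $4\mu$.

Thus the left-hand side of (2.3) is at most $24\mu\leqslant p_j/2$. It follows that $|w_{kj}-1|\leqslant2|\alpha_{kj}-p_j|/p_j$, whence $\Omega(t_i,t_n)\leqslant48\mu\sum_jp_j^{-1}=\mu/(2\mu_0)\leqslant 1/2$. □

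**Proposition 2.3.** *There exist $h_*>0$ and $M$ such that, if $h_k\leqslant h\leqslant h_*$ for all $k$, then for $3\ell^2\leqslant s\leqslant t$ and $x\in A$,*

$$u(t)\leqslant M,\qquad \Omega(s,t)\leqslant C(1+t-s),\qquad u(t,x)\leqslant C\{\min(x,b-x)+h\}. \tag{2.4}$$

**Proof.** We shall use the fact that $K_r*\mathbb I_J\geqslant1/3$ on an interval $J$ when $r\leqslant|J|^2$. In particular, $\int_{A_j}u\geqslant p_j/3$ at all times if $h_*\leqslant\ell$.

Let $\beta_j(t)=\int_{A_j}\psi_{A_j}u(t)\leqslant1$. For $t\geqslant\ell^2$, Lemma 2.1 gives $\int_{t-\ell^2}^tW_j(r,t)\,dr\leqslant C\beta_j(t)$. By (2.1) and Hölder's inequality, $\ell^2\leqslant C\prod_j\beta_j(t)^{p_j}$, so $\beta_j(t)\geqslant c$ for every $j$. The first bound of Lemma 2.1 now bounds $W_j$ above, and (2.1) then bounds it below:

$$c\leqslant W_j(r,t)\leqslant C,\qquad \ell^2\leqslant r\leqslant t\leqslant r+\ell^2. \tag{2.5}$$

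Next, let $t\geqslant2\ell^2$ and $G_\rho=\{x\in A:d(x)\leqslant\rho\}$. The sum of $\int_{G_\rho}(d/\rho)u(t)$ over $\rho=2^{-n}\ell$, $1\leqslant n\leqslant n_0$, is at most 2. Choose $\rho$ for which this integral is at most $2/n_0$. The set $G_\rho$ consists of $2m$ intervals $J$ of length $\rho$, on each of which $\psi_J\leqslant\pi d/\rho$. By Lemma 2.1 and (2.5),

$$\int_{t-\rho^2}^t\int_{G_\rho}u\leqslant C\rho^2/n_0.$$

Given $0<\theta\leqslant1/2$, some $r\in[t-2\theta^2\rho^2,t-\theta^2\rho^2]$ therefore satisfies $\int_{G_\rho}u(r)\leqslant C/(n_0\theta^2)$. Take $h_*\leqslant\theta2^{-n_0}\ell$, and let $t_i$ be the last binning time not exceeding $r$. Then $\int_{G_\rho}q_i\leqslant3\int_{G_\rho}u(r)$ and $\theta^2\rho^2\leqslant t-t_i\leqslant3\theta^2\rho^2$. With $\sigma=4\theta^2\rho^2$, the quantity in Lemma 2.2 satisfies

$$\mu\leqslant C/(n_0\theta^2)+e^{-1/(2\theta)}.$$

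Choose first $\theta$ and then $n_0$ to make this at most $\mu_0$. By (2.1), $u(t)\leqslant2/(\theta\rho)\leqslant M$, where $M=2^{n_0+1}/(\theta\ell)$.

Now fix $\sigma_*\leqslant\ell^2$ with $2(m+1)M\sqrt{\sigma_*}\leqslant\mu_0$, and require $h_*^2\leqslant\sigma_*/2$. Lemma 2.2 gives $\Omega(t_i,t_i+\sigma_*)\leqslant1/2$ whenever $t_i\geqslant2\ell^2$. This yields the second bound in (2.4).

For the third, choose $t_i\in[t-\sigma_*,t-\sigma_*/2]$. Writing out the convolutions back to time $t_i$ gives $u(t,x)\leqslant2M\,\mathbb P(E)$. Here $E$ is the event that a Gaussian random walk from $x$ remains non-negative; its steps have variances at most $h^2$, with sum $t-t_i$. Let $Y$ be its final position.

The mean overshoot of a Gaussian step, given that it crosses a level on one side of its mean, is at most its standard deviation. Optional stopping therefore gives $\mathbb E(Y^+\mathbb I_E)\leqslant x+h$. Increasing functions of independent variables are non-negatively correlated (Harris 1960), so

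$$x+h\geqslant\mathbb P(E)\,\mathbb EY^+\geqslant\mathbb P(E)\{\sigma_*/(4\pi)\}^{1/2}.$$

The same argument applies at $b$. □

## 3. Existence of the limit

**Proposition 3.1.** *Problem* (1.3) *has a non-negative solution. Every non-negative solution is positive on $(0,b)$, with $\phi'(0)>0>\phi'(b)$.*

**Proof.** Run the scheme with constant bandwidth $h\leqslant h_*$, starting from a fixed point $\hat f^h$. The factors $w_{kj}=w_j$ do not depend upon $k$, so (2.4) gives

$$|w_j-1|\leqslant Ch^2,\qquad 0\leqslant B\hat f^h(x)\leqslant C\{\min(x,b-x)+h\}\quad(x\in A). \tag{3.1}$$

Along a sequence $h\to0$, therefore, $(w_j-1)/h^2\to V_j$, while $B\hat f^h$ and $\hat f^h$ have a common weak* limit $\phi$ in $L^\infty(A)$. For $\psi\in C_c^\infty(0,b)$, the fixed-point equation gives

$$\sum_j(1-w_j)\int_{A_j}\psi\hat f^h=\int(K_{h^2}*\psi-\psi)B\hat f^h=\frac{h^2}2\int\psi''B\hat f^h+O(h^4).$$

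Hence $\frac12\phi''+V\phi=0$. The mass constraints pass to the limit, and (3.1) supplies the boundary conditions. Finally, a non-zero solution of this differential equation cannot vanish together with its derivative. □

We fix such a $\phi$. Uniqueness is proved in Section 5.

## 4. Lower bounds

Fix $n$ and let $\varepsilon=\|\hat f_n-\phi\|_1$. We measure time backwards from $t_n$ and compensate for the binning factors of the first bin, by putting

$$z(r,x)=u(t_n-r,x)\prod_{t_n-r<t_k<t_n}w_{k1}\quad(0<r\leqslant t_n),\qquad z(0)=\hat f_n.$$

We shall estimate from above and below the boundary integral

$$I_\omega=\int_0^{\omega^{-2}}z(r,0)\,dr.$$

In the next two lemmas the bandwidths are arbitrary and the initial density is as in Section 2. We assume that $\omega\geqslant\omega_0$, where $\omega_0$ is a sufficiently large constant, and that $t_n\geqslant1/\omega$.

Lemma 2.1, with $J=[0,\ell]$ and $t\uparrow t_n$, gives

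$$\int_0^{3\ell/4}x\,z(r,x)\,dx\leqslant C,\qquad r\leqslant1/\omega. \tag{4.1}$$

Let $0\leqslant\zeta\leqslant1$ be a smooth function on $[0,\infty)$ which equals 1 on $[0,\ell/2]$ and vanishes beyond $3\ell/4$. Let $g_r(x)$ be a smooth solution of $\partial_rg=\frac12g''$ which is odd in $x$. For $s\leqslant1/\omega$, (2.2) gives

$$\int_0^\ell\zeta g_0\hat f_n=\int_0^\ell\zeta g_sz(s)+\frac12\int_0^sg_r'(0)z(r,0)\,dr+\mathcal R, \tag{4.2}$$

where $\mathcal R=\int_0^s\int_0^\ell(\zeta'g_r'+\frac12\zeta''g_r)z(r)\,dx\,dr$. By (4.1),

$$|\mathcal R|\leqslant C\sup\{|g_r(x)|+|g_r'(x)|:r\leqslant s,\ \ell/2\leqslant x\leqslant3\ell/4\}. \tag{4.3}$$

**Lemma 4.1.** *We have $\omega I_\omega\leqslant C(\varepsilon+e^{-c\omega})$.*

**Proof.** Take $s=1/\omega$ and the wave packet $g_0(x)=e^{-\omega x^2/2}\sin\omega x$, for which

$$g_r(x)=(1+\omega r)^{-1/2}\exp\left\{-\frac{\omega x^2+\omega^2r}{2(1+\omega r)}\right\}\sin\frac{\omega x}{1+\omega r}.$$

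Although $g_r$ oscillates, $g_r'(0)$ is positive for every $r$. Moreover, $g_r'(0)\geqslant\omega/5$ for $r\leqslant\omega^{-2}$. The boundary term in (4.2) is therefore at least $\omega I_\omega/10$.

By (4.3), $|\mathcal R|\leqslant C\omega e^{-\omega\ell^2/16}$. Since $|g_s(x)|\leqslant\omega xe^{-\omega/4}$ for $x\geqslant0$, (4.1) gives $|\int\zeta g_sz(s)|\leqslant C\omega e^{-\omega/4}$.

On $A_1$ we have $\phi(x)=\phi'(0)\xi^{-1}\sin\xi x$, where $\xi^2=2V_1$. Here $\xi$ may be imaginary, and the case $\xi=0$ is understood as a limit. Now

$$\int_0^\infty g_0(x)\frac{\sin\xi x}{\xi}\,dx=\left(\frac\pi{2\omega}\right)^{1/2}e^{-(\omega^2+\xi^2)/(2\omega)}\,\frac{\sinh\xi}\xi.$$

Inserting $\zeta$ changes this integral by $O(e^{-c\omega})$. As $|g_0|\leqslant1$, the left-hand side of (4.2) is at most $\varepsilon+Ce^{-c\omega}$. □

**Lemma 4.2.** *Let $s=\omega^{-2}$. If fewer than $k$ binning times lie in $(t_n-s/2,t_n-s/4)$, then*

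$$\varepsilon+\omega I_\omega\geqslant c\,\omega^{-2}k^{-1/2}.$$

**Proof.** We first find some mass near the boundary. Let $H_a(x)=a^{-3/2}xe^{-x^2/(2a)}$, and use (4.2) with $g_r=H_{s+r}-\frac12H_{2s+r}$. Since $\int_0^\infty xH_a=(\pi/2)^{1/2}$ for every $a$,

$$\int_0^\ell\zeta g_0\phi\to(\pi/8)^{1/2}\phi'(0)>0\qquad(\omega\to\infty).$$

Also $|g_0|\leqslant C\omega^2$ and $|g_r'(0)|\leqslant\omega^3$, while the bound (4.3) tends to zero. Thus, for some $c_1>0$,

$$\int_0^\ell\zeta g_sz(s)\geqslant c_1-C\omega^2(\varepsilon+\omega I_\omega).$$

We may suppose that the right-hand side is at least $c_1/2$, for otherwise the lemma holds. One checks that $g_s(x)\leqslant0$ for $x\geqslant4\sqrt s$, and that $g_s(x)\leqslant s^{-3/2}x$ for $x\geqslant0$. Hence

$$\int_0^{4\sqrt s}y\,z(s,y)\,dy\geqslant c\,s^{3/2}.$$

By scaling, the Dirichlet heat kernel of $[0,8\sqrt s]\subset A_1$ is at least $cs^{-3/2}xy$ for $x,y\leqslant4\sqrt s$ and times in $[s/2,s]$. The maximum principle now gives

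$$z(r,x)\geqslant cx,\qquad 0<x\leqslant4\sqrt s,\quad r\leqslant s/2.$$

The binning times cut $(s/4,s/2)$ into at most $k$ open intervals, of lengths $\sigma_i$. If $r<r'$ lie in the same interval, then $z(r)=K_{r'-r}*z(r')$ on the whole line. Consequently

$$z(r,0)\geqslant c\int_0^{4\sqrt s}yK_{r'-r}(y)\,dy\geqslant c(r'-r)^{1/2}.$$

Let $r'$ tend to the right endpoint of the interval and integrate in $r$. By convexity,

$$I_\omega\geqslant c\sum_i\sigma_i^{3/2}\geqslant c(s/4)^{3/2}k^{-1/2}.\qquad\square$$

Under the hypothesis of Lemma 4.2, the two lemmas combine to give

$$\|\hat f_n-\phi\|_1\geqslant c\,\omega^{-2}k^{-1/2}-Ce^{-c\omega}. \tag{4.4}$$

**Proof of Theorem 1.2.** Take $n=k$ and $\omega=C_2\log k$, where $C_2$ is a large constant. If $t_k\geqslant1/\omega$, then (4.4) gives (1.4).

Suppose instead that $t_k<1/\omega$. The histogram is bounded, so Lemma 2.2 gives $\Omega(0,t_k)\leqslant C\sqrt{t_k}$. Hence $\hat f_k\leqslant e^{C\sqrt{t_k}}K_{t_k}*\hat f_0$. Both $\hat f_k$ and $K_{t_k}*\hat f_0$ are probability densities, and $\hat f_0$ has bounded variation, so $\|\hat f_k-\hat f_0\|_1\leqslant C\sqrt{t_k}$. For large $C_2$ it follows that $\|\hat f_k-\phi\|_1\geqslant\frac12\|\hat f_0-\phi\|_1>0$. □

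**Proof of Theorem 1.3(iii).** Let $t_\infty=\sum h_k^2$, and take $\omega>1/t_\infty$. The number of binning times before $t_\infty-\omega^{-2}/4$ is $O(\omega^{2/(2\beta-1)})$. Thus, for all large $n$, (4.4) holds with $k$ bounded by a polynomial in $\omega$ which does not depend upon $n$. Its right-hand side is positive once $\omega$ is fixed large enough. □

**Proof of the lower bound in Theorem 1.1.** Run the scheme with constant bandwidth $h$ from $\hat f^h$, and take $\omega=\omega_0$ and $n$ large. We have $\|B\hat f^h-\phi\|_1\leqslant2\varepsilon$, and the second derivative of $\phi$ on $\mathbb R$ is a finite measure. Hence $\|u(t)-\phi\|_1\leqslant2\varepsilon+Ch^2$ for all $t$.

Choose a smooth $\psi$ on $[0,\ell]$, vanishing at 0 and near $\ell$, with $\psi'(0)=2$ and $\int\psi\phi=0$. By (1.3), $\int\psi''\phi=0$ also. With $s=\omega^{-2}$, formula (2.2) gives

$$I_\omega=\int\psi z(0)-\int\psi z(s)-\frac12\int_0^s\int\psi''z(r)\,dx\,dr.$$

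By (3.1), each $z(r)$ here is a bounded multiple of $u(t_n-r)$. Therefore $I_\omega\leqslant C(\varepsilon+h^2)$. Lemma 4.2 applies with $k\leqslant Ch^{-2}$, and yields $\varepsilon+h^2\geqslant ch$. □

*Remarks.* (a) Theorem 1.2 also limits convergence in entropy and in transportation cost. Write $S(p|q)=\int p\log(p/q)$. Csiszár's inequality $\|p-q\|_1^2\leqslant2S(p|q)$ gives $S(\phi|\hat f_k)\geqslant ck^{-1}(\log k)^{-4}$.

In Lemmas 4.1 and 4.2, the test functions $\zeta g_0$, extended by zero, have Lipschitz constants $O(\omega)$ and $O(\omega^3)$. So $\varepsilon$ may be replaced there by $\omega\,\mathbb E|X-X_n|$, for any random variables $X$ and $X_n$ with densities $\phi$ and $\hat f_n$. The case $t_k<1/\omega$ is handled by one bounded Lipschitz function which separates $\hat f_0$ from $\phi$. Thus $\mathbb E|X-X_k|\geqslant ck^{-1/2}(\log k)^{-3}$ for every coupling.

(b) When $m=1$, the logarithm in (1.4) can be removed. Use (2.2) on all of $A$, with the heat evolution of $\sin(3\pi x/b)$ as test function. This is orthogonal to $\phi$, and the initial term and both boundary terms are non-negative. Hence $I_\omega\leqslant C\varepsilon$, and Lemma 4.2 can be used with $\omega$ constant.

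## 5. Entropy and the limiting flow

The upper bounds depend upon the entropy $S(\phi|v)$, in which the equilibrium is the *first* argument. We use the inequality of Onofri (1982): for normalized area on the unit sphere $\mathbb S^2$ and $\chi\in W^{1,2}(\mathbb S^2)$,

$$\log\int e^\chi-\int\chi\leqslant\frac14\int|\nabla\chi|^2.$$

For functions of the height $2y-1$, this reads

$$\log\int_0^1e^\chi dy-\int_0^1\chi\,dy\leqslant\frac14\int_0^1y(1-y)\left(\frac{d\chi}{dy}\right)^2dy. \tag{5.1}$$

**Lemma 5.1.** *Let $\chi\in W^{1,2}(A_j)$ satisfy $\int_{A_j}\phi e^\chi=p_j$, and put $S_j=-\int_{A_j}\phi\chi\geqslant0$. Then*

$$\frac12\int_{A_j}\phi\,\chi'^2\geqslant\left(V_j+\frac1{2\delta^2}\right)S_j.$$

**Proof.** Let $\nu=\phi/p_j$, with values $\nu_0$ and $\nu_1$ at the endpoints of $A_j$. Put $y=\int_{a_{j-1}}^x\nu$ and $Q(y)=\nu(x)^2$. Then $d^2Q/dy^2=2\nu''/\nu=-4V_j$, so

$$Q(y)=2V_jy(1-y)+(1-y)\nu_0^2+y\nu_1^2.$$

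The infimum of $Q(y)/\{y(1-y)\}$ is $\Theta=2V_j+(\nu_0+\nu_1)^2$, which is therefore non-negative. By (5.1),

$$\frac12\int_{A_j}\phi\chi'^2=\frac{p_j}2\int_0^1Q\left(\frac{d\chi}{dy}\right)^2dy\geqslant2\Theta S_j.$$

Since $\nu$ has mass one on $A_j$,

$$\delta^{-2}\leqslant\max Q\leqslant\tfrac12\max(V_j,0)+(\nu_0+\nu_1)^2.$$

If $V_j\geqslant0$, then $2\Theta-V_j=3V_j+2(\nu_0+\nu_1)^2\geqslant2\delta^{-2}$. If $V_j<0$, then $2\Theta-V_j\geqslant\frac12\Theta-V_j=\frac12(\nu_0+\nu_1)^2\geqslant\frac12\delta^{-2}$. □

The continuous-time counterpart of the scheme is the following equation on $A$, with zero boundary values:

$$\partial_tv=\tfrac12v''+U[v]\,v,\qquad U[v]=\sum_jU_j[v]\,\mathbb I_{A_j},\qquad U_j[v]=\frac{v'(a_{j-1})-v'(a_j)}{2p_j}. \tag{5.2}$$

Any solution of (1.3) is stationary for (5.2).

Let $P_t$ be the Dirichlet heat semigroup on $A$, with generator $\frac12\partial_x^2$ and kernel $P_t(x,y)$. The sine expansion and the method of images give

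$$\|P_t(\cdot,y)\|_2\leqslant Ct^{-1/4},\qquad \|\partial_yP_t(\cdot,y)\|_2\leqslant Ct^{-3/4},\qquad \|(P_tg)'\|_\infty\leqslant t^{-1/2}\|g\|_\infty. \tag{5.3}$$

Consider the norm $\sup_{0<t\leqslant\sigma_0}\{\|v(t)\|_2+t^{3/4}\|v'(t)\|_\infty\}$. By (5.3), the bilinear map

$$(v,\tilde v)\mapsto\int_0^tP_{t-r}\big(U[v(r)]\tilde v(r)\big)\,dr$$

is bounded for this norm by $C\sigma_0^{1/4}$. The contraction principle therefore gives a unique mild solution of (5.2), up to a time $\sigma_0$ which depends only upon a bound for $\|v(0)\|_2$. In the same norm, the solution is a Lipschitz function of $v(0)\in L^2$. For positive times, $U[v]v$ is locally bounded in $L^2$. By $L^2$ regularity for the heat equation, $\partial_tv$ and $v''$ are locally square-integrable in time with values in $L^2(A)$.

**Proposition 5.2.** *Let $M\geqslant\|\phi\|_\infty$, and let $v(0)\leqslant M$ be a density on $A$ with bin masses $p_j$. Suppose that $\|v(t)\|_2\leqslant\sqrt M+1$ on $[0,L]$. Then, for $0<t\leqslant L$, the function $v(t)$ has bin masses $p_j$, and*

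$$0\leqslant v(t)\leqslant C,\qquad\|v'(t)\|_\infty\leqslant C(1+t^{-1/2}), \tag{5.4}$$

$$\|v(t)-\phi\|_2\leqslant C_0e^{-t/(4\delta^2)}\|v(0)-\phi\|_2. \tag{5.5}$$

*The constants may depend upon $M$, but not upon $L$.*

**Proof.** The mass $\alpha_j=\int_{A_j}v$ satisfies $\dot\alpha_j=U_j[v](\alpha_j-p_j)$, so it remains equal to $p_j$. With $\Upsilon(t)=\int_0^t\|U[v]\|_\infty<\infty$, the Feynman–Kac formula gives

$$e^{-\Upsilon(t)}P_tv(0)\leqslant v(t)\leqslant e^{\Upsilon(t)}P_tv(0). \tag{5.6}$$

For $t\leqslant\sigma_0$ this bounds $v$, while (5.3) gives

$$\|v'(t)\|_\infty\leqslant Mt^{-1/2}+C\int_0^t(t-r)^{-3/4}r^{-3/4}dr\leqslant Ct^{-1/2}.$$

For later times, (5.4) follows from the local theory started at $t-\sigma_0$.

Let $R=v/\phi$ and $F(R)=R-1-\log R\geqslant0$. By (5.6) and Proposition 3.1, $R$ is bounded above and away from zero, locally uniformly in $t>0$. Hardy's inequality gives $R\in W^{1,2}(A)$ for almost every $t$. Since $\sum_jp_jU_j[v]=-\frac12\int v''$,

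$$\frac d{dt}S(\phi|v)=\frac12\int_A\left(1-\frac\phi v\right)v''=\frac12\int_AF'(R)\{\phi''R+\phi'R'+(\phi R')'\}.$$

The first of the three terms is $-\int V(v-\phi)=0$. We integrate the other two by parts, noting that $\phi R'=v'-R\phi'$ vanishes at 0 and $b$. With $\chi=\log R$, this gives

$$\frac d{dt}S(\phi|v)=\frac12\big[\phi'F(R)\big]_0^b+\sum_jV_j\int_{A_j}\phi F(R)-\frac12\int_A\phi\chi'^2.$$

The boundary term is non-positive, and $\int_{A_j}\phi F(R)=S_j$. By Lemma 5.1,

$$\frac d{dt}S(\phi|v)\leqslant-\frac1{2\delta^2}S(\phi|v). \tag{5.7}$$

Lipschitz dependence upon the initial data gives (5.5) for $t\leqslant\sigma_0$. It also gives $\|v'(\sigma_0)-\phi'\|_\infty\leqslant C\|v(0)-\phi\|_2$, and hence the same bound for $\|R(\sigma_0)-1\|_\infty$. We have $P_{\sigma_0}(x,y)\geqslant c\phi(x)\phi(y)$, and $\int\phi v(0)\geqslant c$ because $v(0)\leqslant M$. So $R(\sigma_0)\geqslant c$ by (5.6), and therefore

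$$S(\phi|v(\sigma_0))=\int_A\phi F(R(\sigma_0))\leqslant C\|v(0)-\phi\|_2^2.$$

Finally, $\phi F(R)\geqslant(v-\phi)^2/\{2\max(v,\phi)\}$, so $\|v-\phi\|_2^2\leqslant CS(\phi|v)$. Now (5.7) gives (5.5). □

Any other non-negative solution of (1.3) is stationary, so (5.5), with $M$ large and $t\to\infty$, shows that it equals $\phi$. This proves uniqueness in Theorem 1.1.

## 6. Stability and convergence

We now compare the scheme with the flow. Let $M\geqslant\|\phi\|_\infty$ be as in Proposition 2.3, and write $\mathcal E(t)=\|u(t)-\phi\|_{L^2(A)}$. The initial density is as in Section 2.

**Proposition 6.1.** *For each $L>0$ there are $h(L)>0$ and $C_L$ such that, if $h_k\leqslant h\leqslant h(L)$ for all $k$ and $t_i\geqslant3\ell^2$, then*

$$\mathcal E(t)\leqslant C_0e^{-(t-t_i)/(4\delta^2)}\mathcal E(t_i)+C_Lh,\qquad t_i\leqslant t\leqslant t_i+L.$$

**Proof.** Shift time so that $t_i=0$; constants in this proof may depend upon $L$. Let $v$ solve (5.2) with $v(0)=q_i$. We work first on an interval of time on which $\|v\|_2\leqslant\sqrt M+1$. Put $e=u-v$ on $A$, and

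$$D_j(t)=\sum_{0<t_k\leqslant t}(w_{kj}-1)-\int_0^tU_j[v(r)]\,dr,\qquad X(t)=\|e(t)\|_2+\max_j|D_j(t)|.$$

Let $y(t)$ solve the heat equation on $A$ with zero initial data and the boundary values of $u$. By (2.4) and the maximum principle, $0\leqslant y\leqslant Ch$. Duhamel's formula gives

$$e(t)=y(t)+\sum_{0<t_k\leqslant t}\sum_j(w_{kj}-1)P_{t-t_k}\big(\mathbb I_{A_j}e(t_k-)\big)+\sum_j\int_{(0,t]}\Psi_j(r)\,dD_j(r), \tag{6.1}$$

where $\Psi_j(r)=P_{t-r}(\mathbb I_{A_j}v(r))$.

The total variation of $D_j$ need not be small, so we integrate the last term by parts. By (5.2),

$$\partial_r\Psi_j(r,x)=U_j[v(r)]\Psi_j(r,x)+\tfrac12\Big[P_{t-r}(x,a)v'(r,a)-\partial_aP_{t-r}(x,a)v(r,a)\Big]_{a=a_{j-1}}^{a=a_j}.$$

From (5.3) and (5.4), $\|\partial_r\Psi_j\|_2\leqslant C\{r^{-3/4}+(t-r)^{-3/4}\}$, which is bounded in $L^{5/4}(0,t)$. Hence (6.1) and Hölder's inequality give $e(t)=\sum_jD_j(t)\mathbb I_{A_j}v(t)+Y(t)$, where

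$$\|Y(t)\|_2\leqslant Ch+\int_{(0,t]}X(r-)\,d\Omega(0,r)+C\left(\int_0^tX^5\right)^{1/5}. \tag{6.2}$$

We also have $|\int_{A_j}e(t)|=|\int_{A_j}u(t)-p_j|\leqslant2Mh$. Integrating the expression for $e(t)$ over $A_j$ therefore gives $p_j|D_j(t)|\leqslant Ch+C\|Y(t)\|_2$. So $X(t)$ is at most a constant multiple of the right-hand side of (6.2). Since $\Omega(0,t)\leqslant C$ by (2.4),

$$X(t)^5\leqslant Ch^5+C\int_{(0,t]}X(r-)^5\{d\Omega(0,r)+dr\}.$$

Gronwall's inequality gives $X(t)\leqslant C_Lh$.

Now $\|u\|_2\leqslant\sqrt M$, so $\|v\|_2\leqslant\sqrt M+\frac12$ when $C_Lh\leqslant\frac12$. By continuation, $v$ exists and the estimate holds up to time $L$. The result follows from (5.5). □

**Proof of Theorem 1.3(i), (ii).** Fix $L\geqslant2\delta^2$ with $C_0e^{-(L-\delta^2)/(4\delta^2)}\leqslant\frac12e^{-L/(8\delta^2)}$. For large $t$, choose a binning time $t_i\in[t-L,t-L+\delta^2]$, and restart the scheme at the last binning time not exceeding $t_i-3\ell^2$. Proposition 6.1 gives

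$$\mathcal E(t)\leqslant\tfrac12e^{-L/(8\delta^2)}\mathcal E(t_i)+C\sup\{h_k:t_k\geqslant t-L-3\ell^2\}. \tag{6.3}$$

By Proposition 2.3, $\mathcal E$ is eventually bounded. Taking upper limits in (6.3) shows that $\mathcal E(t)\to0$. As $\hat f_k$ and $\phi$ are probability densities,

$$\|\hat f_k-\phi\|_1\leqslant2\|\hat f_k-\phi\|_{L^1(A)}\leqslant2\sqrt b\,\mathcal E(t_k-),$$

and (i) follows.

In case (ii), $t_k=4\delta^2\log k+O(1)$, so $h_k$ is comparable to $e^{-t_k/(8\delta^2)}$. By (6.3), the locally bounded function $G(t)=e^{t/(8\delta^2)}\mathcal E(t)$ satisfies $G(t)\leqslant\frac12G(t_i)+C$ for large $t$, where $t_i\leqslant t-\delta^2$. Hence $G$ is bounded, and $\mathcal E(t_k-)\leqslant Ck^{-1/2}$. □

**Completion of the proof of Theorem 1.1.** Run the scheme with small constant bandwidth $h$ from $\hat f^h$. Then $\mathcal E$ is periodic, and (6.3) gives $\sup\mathcal E\leqslant\frac12\sup\mathcal E+Ch$. □

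**Proof of Corollary 1.4.** By Theorems 1.1 and 1.2,

$$\|\hat f_k-\hat f^h\|_1\geqslant ck^{-1/2}(\log k)^{-2}-Ch.$$

This is at least $h$ throughout the stated range, provided that the constant defining the range is small enough. The bound on $\eta$ follows on taking the largest such $k$. □

*Remark on the logarithmic Sobolev constant.* The rate in (5.7) does not depend upon the counts. In contrast, the best constant $\kappa$ in the logarithmic Sobolev inequality for $\hat f^h$ (Blower and Kelsall 2002, Theorem 5.1) can be smaller than any power of $1/N$.

Take three unit bins covering $[-3/2,3/2]$, with counts $n,1,n$. Consider the function

$$\frac{\cosh\lambda x}{\cosh(\lambda/2)}\quad(|x|\leqslant\tfrac12),\qquad \frac{\sin\{\xi(3/2-|x|)\}}{\sin\xi}\quad(\tfrac12\leqslant|x|\leqslant\tfrac32),$$

where $\xi\in(\pi/2,\pi)$ satisfies $-\xi\cot\xi=\lambda\tanh(\lambda/2)$. This function is continuously differentiable. The ratio of its mass in an outer bin to its mass in the middle bin is continuous in $\lambda$, and is asymptotic to $\lambda^2/\pi^2$ as $\lambda\to\infty$. By uniqueness, the function is a multiple of $\phi$ for some $\lambda\sim\pi\sqrt n$.

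Under $\phi$, the function $\max\{-1,\min(1,\lambda x)\}$ has variance at least $2/3$ and Dirichlet integral $O(\lambda e^{-\lambda/2})$. The constant $\kappa$ is at most the spectral gap (Blower and Kelsall 2002, Proposition 5.3). Theorem 1.1 therefore gives

$$\limsup_{h\to0}\kappa\leqslant\exp\{-(\pi/2+o(1))\sqrt n\},\qquad n\to\infty.$$
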